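\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\dom}{{\sf dom}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\one}{\mathbf{1}}

\title{Beating $1-1/e$ in Adaptive Submodular Maximization\\ Takes Linearly Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Many learning and sensing tasks ask for a policy that selects $k$ out of $n$ items with random outcomes, and waiting for an outcome is often expensive. For adaptive monotone submodular utilities, Esfandiari, Karbasi and Mirrokni showed that $O_\eps(\log n\log k)$ rounds of observations give a $1-1/e-\eps$ fraction of the best fully sequential policy. The constant $1-1/e$ is inherited from the greedy algorithm, and it remained possible that polylogarithmically many rounds lose almost nothing when computation is free. In this paper, we show that they lose exactly this factor. We construct instances with $n=O_\eps(k)$ independent items on which the sequential greedy policy collects utility at least $1$, while every policy with $o(k)$ rounds collects at most $1-1/e+\eps$, even if it knows the instance and has unlimited computation. For independent items one round already guarantees $1-1/e$, so in the worst case $o(k)$ rounds are no better than one. We also prove a matching upper bound: when $k\ll n\le 2^{o(k)}$, the ratio $1-1/e+\eps$ takes $\Theta(\eps k)$ rounds. A linear lower bound persists for items that simply work or fail, and a polynomial one holds for stochastic maximum coverage. The best previous lower bound was logarithmic in $n$.
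\end{abstract}

\section{Introduction}

In active learning, experimental design and viral marketing, a decision maker chooses actions whose outcomes are seen only afterwards. A fully sequential policy waits for each outcome before it acts again. This is rarely affordable when a label or an experiment takes days, and so actions are grouped into batches. One would like to know how much utility the grouping costs.

Esfandiari, Karbasi and Mirrokni \cite{EKM} asked how many rounds it takes to compete with the optimal sequential policy when the utility is adaptive submodular \cite{GK}. They showed that polylogarithmically many rounds recover the $1-1/e$ guarantee of the sequential greedy policy, up to $\eps$. No efficient algorithm has a better guarantee \cite{NW,Feige}. That obstacle, however, has nothing to do with observations: it is present for deterministic items, where one round is as good as $k$. Their result therefore leaves open whether batching itself costs a constant factor. It also leaves open whether a batch policy can match the utility that sequential greedy actually collects on a given instance, which may be far above the guarantee.

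In this paper, we answer both questions. The ratio $1-1/e$ is a sharp threshold, above which the number of rounds jumps from polylogarithmic to linear. This is so even if the benchmark is only the greedy policy. We first fix the model and then state the results.

\subsection{Notations}

We use the notation of \cite{GK,EKM}. There is a set $E$ of $n\ge2$ items. Each item $e$ has a random outcome $\Phi(e)$ in a finite set $\Omega$, and the distribution of $\Phi$ is known. A \emph{partial realization} $\psi\subseteq E\times\Omega$ lists the items $\dom(\psi)$ selected so far together with their outcomes. For a utility function $f:2^{E\times\Omega}\to\R_+$, let
\[
\Delta(e|\psi)=\E\big[f(\psi\cup\{(e,\Phi(e))\})-f(\psi)\ \big|\ \Phi\text{ agrees with }\psi\big].
\]
In particular, $\Delta(e|\psi)=0$ for $e\in\dom(\psi)$. We always assume that $f$ is \emph{adaptive monotone}, meaning $\Delta(e|\psi)\ge0$, and \emph{adaptive submodular}, meaning $\Delta(e|\psi)\ge\Delta(e|\psi')$ for $\psi\subseteq\psi'$. An instance is \emph{independent} if the outcomes are independent and $f$ is a monotone submodular set function on $E\times\Omega$. Independent instances satisfy both assumptions.

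The expected utility of a policy $\pi$ is $\favg(\pi)$. The policy $\pi_{[t]}$ runs $\pi$ for $t$ selections, and $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch. The \emph{greedy policy} repeatedly selects an item that maximizes $\Delta(e|\psi)$ and observes its outcome. For a word $y$ we write $y_{<i}=y_1\cdots y_{i-1}$ and $y_{\le i}=y_1\cdots y_i$. For a vector $x$ we write $x(A)=\sum_{a\in A}x_a$.

\subsection{Problem Formulation}

In \emph{adaptive stochastic submodular maximization}, a policy may select at most $k$ items. We let $\pi^*$ be an optimal fully sequential policy, which we take to be deterministic. An \emph{$r$-round policy} selects $r$ disjoint, possibly empty batches of items, and sees the outcomes of a batch after committing to all of it. The contents and size of a batch may depend on earlier outcomes and on random bits. The policy knows $f$ and the distribution, and its computation is unrestricted. Its \emph{ratio} is $\favg(\pi)/\favg(\pi^*)$.

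Two guarantees are known. In general, $O_\eps(\log n\log k)$ rounds give ratio $1-1/e-\eps$ \cite{EKM}. For independent instances, one round gives ratio $1-1/e$, and this is tight for one round \cite{AN}.\footnote{The statement in \cite{AN} is for ordered outcomes. For unordered outcomes, sample every pair $(e,\omega)$ independently with the probability that $\pi^*$ obtains it. This retains a $1-1/e$ fraction of the value \cite{CCPV}. Making the pairs of each item mutually exclusive only helps, by submodularity, and pipage rounding gives a fixed set of $k$ items. Our proofs do not use this fact.}

\subsection{Our Contributions}

We study the following question.
\begin{quote}
How much of the value of sequential observations can be recovered in few rounds, when computation is free?
\end{quote}
Our results are as follows.
\begin{itemize}
\item Our main result is Theorem~\ref{thm:main}. For every $\eps>0$ and all large $k$, there is an independent instance with $n=O_\eps(k)$ items on which greedy collects at least $1$ and, for each $r\le k$, every $r$-round policy collects at most
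\[
\frac rk+1-e^{-(1-r/k)}+\eps .
\]
Thus every constant ratio above $1-1/e$ requires $\Omega(k)=\Omega(n)$ rounds, and even $0.99k$ rounds lose a constant fraction.
\item On the same instance, a policy with $o(k)$ rounds and a budget of $\lambda k$ items, $\lambda\le1/\eps$, collects at most $1-e^{-\lambda}+\eps+o(1)$. Hence the tradeoff $1-e^{-\lambda}$ between budget and utility obtained in \cite{EKM} is optimal for every constant $\lambda$.
\item The lower bound is tight. For every adaptive monotone submodular utility and every $t\le k/2$, a policy with $t+O_\eps(\log n)$ rounds has ratio $1-\frac1{e+t/k}-\eps$ (Theorem~\ref{thm:upper}). Consequently, if $k\ll n\le2^{o(k)}$, the ratio $1-1/e+\eps$ takes between $\eps k$ and $18\eps k$ rounds (Corollary~\ref{cor:rounds}).
\item Beating $1-1/e$ takes $\Omega(k)$ rounds even if each item only works or fails (Theorem~\ref{thm:bernoulli}). It takes $k^{\Omega(1)}$ rounds on stochastic maximum coverage instances of polynomial size (Theorem~\ref{thm:coverage}).
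\end{itemize}

The difficulty is to keep $n$ small. If each node of a decision tree has its own item, then $n$ is exponential in the depth, and the resulting bound is logarithmic in $n$. With $n=O(k)$, exponentially many histories must share the same items. Moreover, submodularity forces an item that may be useful later to be at least as useful now, so a premature selection cannot be penalized when it is made. We let later selections certify earlier ones. Each item carries a few symbols of encodings of a history, and a set gets a high value only if many of its items agree on one history and its actual outcomes follow that history. Section~\ref{sec:key} builds a submodular function with this behavior. Section~\ref{sec:code} provides the code that prevents a batch policy from following any history.

\section{Related Work}

Golovin and Krause \cite{GK} introduced adaptive submodularity and proved the $1-1/e$ guarantee for greedy. Chen and Krause \cite{CK} studied batches of fixed size, and Tang and Yuan \cite{TY} gave batch policies for non-monotone utilities and knapsack constraints. The closest work to ours is \cite{EKM}. Besides the upper bound above, it shows that a constant ratio needs $\Omega(\log n)$ rounds, on a correlated instance with $k=\Theta(\log n)$. To our knowledge, no superlogarithmic lower bound was known for any constant ratio below $1$.

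For independent outcomes, Asadpour and Nazerzadeh \cite{AN} determined the gap $e/(e-1)$ between one round and full adaptivity. One-round gaps under more general constraints are studied in \cite{GNS,BSZ}. Tradeoffs between rounds and cost are known for stochastic submodular cover \cite{AAK,GGN}, where few rounds do help. The hard instances of \cite{AAK} grow exponentially with the number of rounds. Barak and Talgam-Cohen \cite{BT} recently studied such tradeoffs for stochastic knapsack.

The adaptive complexity of offline submodular maximization \cite{BS} counts rounds of queries to an unknown function. Li, Liu and Vondr\'ak \cite{LLV} proved polynomial lower bounds in that model for ratios very close to $1-1/e$. Those bounds rest on hiding the function, and they do not apply when it is known.

Our proofs borrow from several sources. Planting one good set in a smooth, otherwise symmetric function goes back to \cite{MSV,Vondrak}, and repairing small violations of submodularity with a concave term appears in \cite{Vondrak}. Balcan and Harvey \cite{BH} lower the rank of a matroid on a large family of nearly disjoint sets. We need to raise the value on an exponentially large nested family. Tree codes are due to Schulman \cite{Schulman}, and our decoding lemma is an online relative of the list tree codes of Braverman and Efremenko \cite{BE}. The coverage instance uses a tree version of Feige's partition systems \cite{Feige} and multiscale tuples like those used for ordering problems \cite{GHMRC}.

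\section{Paths Versus Arbitrary Sets}\label{sec:key}

In this section, we construct a submodular function that is essentially additive on each member of a large family of sets, and grows like $1-e^{-|S|/k}$ on sets $S$ that are far from all of them.

\begin{definition}[Nested System]
A $(k,\eta)$-system on a finite set $X$ is a finite rooted tree in which every node $v$ has two disjoint sets $P_v,D_v\subseteq X$. Writing $X_v=P_v\cup D_v$, we require that $X_\rt=X$, that $X_w\subseteq D_v$ for every child $w$ of $v$, and that $|X_w\cap X_{w'}|\le\eta k$ for distinct siblings $w,w'$. For a leaf $z$, the \emph{path} $P(z)$ is the (disjoint) union of the sets $P_v$ from the root to $z$.
\end{definition}

It is essential in the next lemma that $\eta$ depends on neither the depth nor the degrees of the tree.

\begin{lemma}\label{lm:key}
For every $\eps\in(0,1)$ there is $\eta>0$ such that every $(k,\eta)$-system with $k\ge1/\eta$ admits a function $f:2^X\to\R_+$ with $f(\emptyset)=0$ and the following properties.
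\begin{enumerate}
\item[(i)] $f$ is strictly increasing and strictly submodular.
\item[(ii)] If $s=|S|/k$ and $b=\max_z|S\cap P(z)|/k$, then $f(S)\le b+1-e^{-(s-b)}+\eps$.
\item[(iii)] For each $t\le k$ there is $\nu_t\ge t/k$ such that, for sets $S$ of size $t$, we have $f(S)=\nu_t$ if $S$ lies in a path, and $f(S)\le\nu_t$ if all but one element of $S$ lie in a path.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\eps/4$. Fix a continuous nondecreasing function $\kappa$ that is $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Define $\rho:\R\to\R$ by $\rho(0)=0$ and $\rho'(t)=\exp(-\int_0^t\kappa)$. Then $0<\rho'\le1$, $\rho''=-\kappa\rho'$, and
\begin{equation}\label{eq:rho}
\rho(t)=t\ \text{ for }t\le\delta,\qquad \rho(t)\le2\delta+1-e^{-t}\ \text{ for }t\ge0,\qquad \rho(\infty)\ge1+\delta .
\end{equation}
We set $\rho^{-1}(g)=\infty$ for $g\ge\rho(\infty)$. Let
\[
T=\rho^{-1}(1+\delta/2),\qquad \ell=\lceil4(T+1)/\delta\rceil,\qquad K=(\ell/\rho'(T))^2 .
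\]
Throughout, $\eta$ is sufficiently small in terms of $\eps$. We build a $C^2$ function $F$ on the box $[0,1/k]^X$ and put $f(S)=F(\one_S/k)$.

For $x$ in the box, let $s_v=x(X_v)$. Call $v$ \emph{heavy} if $s_v\ge\delta/2$, and \emph{large} if $s_v\ge\delta$. Suppose that $x(X)\le T+1$. Incomparable nodes satisfy $x(X_v\cap X_{v'})\le\eta$, so $\ell$ pairwise incomparable heavy nodes would give $x(X)\ge\ell\delta/2-\ell^2\eta>T+1$. Hence the heavy nodes form a subtree with fewer than $\ell$ leaves. A pair of heavy siblings is determined by one such leaf below each of them, and so
\begin{equation}\label{eq:few}
x(X)\le T+1\quad\Longrightarrow\quad\text{there are at most $\ell^2$ pairs of heavy siblings.}
\end{equation}

\paragraph{The recursion.} From the leaves upward, define
\[
\Gamma_v=x(D_v)+\sum_{w\text{ child of }v}(\Lambda_w-s_w),\qquad g_v=x(P_v)+\rho(\Gamma_v),\qquad \Lambda_v=\rho^{-1}(g_v).
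\]
Thus the mass in $P_v$ is added at full value, while different children of $v$ are combined with diminishing returns. Since $\rho'\le1$, induction gives
\begin{equation}\label{eq:order}
\Lambda_v\ge x(P_v)+\Gamma_v\ge s_v,\qquad \Gamma_v\ge\Lambda_w\ \text{ for each child }w,\qquad \Lambda_v=s_v\ \text{ if }s_v\le\delta .
\end{equation}
Each $g_v$ is continuous. On the relatively open set where $g_\rt<\rho(\infty)$, all of these functions are finite and $C^2$.

\paragraph{Derivatives.} Fix a point with $g_\rt\le1+\delta/2$. By \eqref{eq:order}, $x(X)$ and all $\Gamma_v,\Lambda_v$ are at most $T$. We have $\partial_a\Lambda_v=\partial_ag_v/\rho'(\Lambda_v)$. If $a\in P_v$, then $\partial_ag_v=1$. If $a\in D_v$, then
\[
\partial_ag_v=\rho'(\Gamma_v)\,\partial_a\Gamma_v,\qquad \partial_a\Gamma_v=1+\sum_w(\partial_a\Lambda_w-1),
\]
where the sum is over the large children with $a\in X_w$. Indeed, if $w$ is not large, then $\Lambda_w-s_w$ vanishes in a neighborhood. By induction, $\partial_a\Lambda_v\ge1$ for all $a\in X_v$. In particular, $\partial_a\Gamma_v\ge\max(1,\partial_a\Lambda_w)$ for $a\in D_v$ and every child $w$. Next, $\rho'(\Gamma_v)\le\rho'(\Lambda_w)$ gives $\partial_ag_v\le\max(1,\sum_w\partial_ag_w)$, with the same range of summation. The large nodes form a subtree with fewer than $\ell$ leaves, so
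\[
0\le\partial_ag_v\le\ell\qquad\text{and}\qquad0\le\partial_a\Lambda_v\le\sqrt K .
\]

The second derivative $\partial_{aa'}g_v$ vanishes unless $a,a'\in D_v$. In that case, let $\mathcal W$ be the set of large children $w$ with $a,a'\in X_w$. The chain rule gives
\[
\partial_{aa'}g_v=\sum_{w\in\mathcal W}\frac{\rho'(\Gamma_v)}{\rho'(\Lambda_w)}\,\partial_{aa'}g_w+\rho'(\Gamma_v)\Big[\sum_{w\in\mathcal W}\kappa(\Lambda_w)\,\partial_a\Lambda_w\,\partial_{a'}\Lambda_w-\kappa(\Gamma_v)\,\partial_a\Gamma_v\,\partial_{a'}\Gamma_v\Big].
\]
The subtracted term is nonnegative and is at least as large as any single term of the sum in the bracket. Hence the bracket is at most $K\max(|\mathcal W|-1,0)\le K\binom{|\mathcal W|}2$. All coefficients $\rho'(\Gamma_v)/\rho'(\Lambda_w)$ lie in $(0,1]$, so induction yields
\begin{equation}\label{eq:hess}
\partial_{aa'}g_\rt\le K\,N(a,a'),
\end{equation}
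where $N(a,a')$ counts the pairs of large siblings $\{w,w'\}$, anywhere in the tree, with $a,a'\in X_w\cap X_{w'}$. In other words, submodularity can fail only inside a few small intersections. We now correct for them.

\paragraph{Proof of (i).} Fix three $C^2$ functions. The function $\theta$ is concave and nondecreasing, equals the identity on $[0,1]$, and is constant on $[1+\delta/2,\infty)$. The functions $\sigma$ and $\chi$ take values in $[0,1]$. We let $\sigma$ be $0$ up to $\delta/2$ and $1$ from $\delta$ on, and let $\chi$ be $1$ up to $T$ and $0$ from $T+1$ on. Define
\begin{align*}
R(x)&=\chi(x(X))\sum_{\{w,w'\}\text{ siblings}}\sigma(s_w)\,\sigma(s_{w'})\,x(X_w\cap X_{w'})^2,\\
F(x)&=\theta(g_\rt)-K R(x)+\delta\big(1-e^{-x(X)}\big).
\end{align*}
The function $\theta(g_\rt)$ is locally constant wherever $g_\rt>1+\delta/2$, which includes all points with $x(X)>T$. So it is $C^2$ and nondecreasing on the whole box. By \eqref{eq:hess} and the concavity of $\theta$,
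\[
\partial_{aa'}\,\theta(g_\rt)\le K\,N(a,a')\,\one[x(X)\le T].
\]
Near a point with $x(X)\le T+1$, all but $\ell^2$ terms of $R$ vanish, by \eqref{eq:few}. Each remaining term has the form $A\cdot x(X_w\cap X_{w'})^2$. Here $x(X_w\cap X_{w'})\le\eta$, and $A\in[0,1]$ has first and second partial derivatives bounded in terms of $\eps$. Moreover, $A=1$ if $w,w'$ are large and $x(X)\le T$. Therefore, for a constant $C_1$ that depends only on $\eps$,
\[
|\partial_aR|\le C_1\eta,\qquad \partial_{aa'}R\ge2N(a,a')\,\one[x(X)\le T]-C_1\eta .
\]
Where $x(X)>T+1$, only the last term of $F$ varies. Taking $KC_1\eta<\delta e^{-(T+1)}$, we get $\partial_aF>0$ and $\partial_{aa'}F<0$ everywhere. Integrating over the edges and two-dimensional faces of the box proves (i). Also $F(0)=0$.

\paragraph{Proof of (ii).} For $b,t\ge0$, let $U_b(t)=\rho^{-1}(b+\rho(t-b))\in[0,\infty]$. This function is nondecreasing in both arguments, with $U_b(t)\ge t$ and $U_b(0)=0$. Where it is finite,
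\[
U_b'=\frac{\rho'(t-b)}{\rho'(U_b)}\ge1,\qquad (\ln U_b')'=\kappa(U_b)\,U_b'-\kappa(t-b)\ge0 .
\]
So $U_b(t)-t$ is convex, nonnegative and zero at zero. Hence it is nondecreasing and superadditive in $t$.

Call $x$ \emph{separated} if $x(X_w\cap X_{w'})=0$ for all pairs of heavy siblings. Let $b_v$ be the largest value of $\sum_ux(P_u)$ along a branch from $v$ to a leaf. We claim that for separated $x$,
\begin{equation}\label{eq:sep}
g_v\le b_v+\rho(s_v-b_v),\qquad\text{and hence}\qquad\Lambda_v\le U_{b_v}(s_v).
\end{equation}
Assume this for the children of $v$, and let $b'=b_v-x(P_v)$, so that $b_w\le b'$ for each child. Only heavy children contribute to the sum in $\Gamma_v$, and their masses $s_w$ add up to at most $x(D_v)$. Superadditivity gives $\Gamma_v\le U_{b'}(x(D_v))$. Thus $g_v\le x(P_v)+b'+\rho(x(D_v)-b')$, which is \eqref{eq:sep}.

Now take a set $S$ with $s\le T$, and delete from it the sets $X_w\cap X_{w'}$ of all pairs of heavy siblings. What remains is separated. By \eqref{eq:few} we deleted at most $\ell^2\eta k$ elements, and by (i) each of them contributed at most $f(\{a\})\le2/k$. Since $R\ge0$ and $b+\rho(s-b)$ is nondecreasing in $b$ and $s$,
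\[
f(S)\le b+\rho(s-b)+\delta+2\ell^2\eta .
\]
This also holds for $s>T$, because then $\theta\le1+\delta/2\le\rho(s)\le b+\rho(s-b)$. Now (ii) follows from \eqref{eq:rho}.

\paragraph{Proof of (iii).} Let $|S|=t\le k$, and suppose that at most one element of $S$ is outside $P(z)$. Let $v$ and its child $w$ be on the branch to $z$. Since $P(z)\cap D_v\subseteq X_w$, every other child of $v$ has mass at most $\eta+1/k<\delta/2$. So there are no pairs of heavy siblings, $R=0$, and \eqref{eq:sep} gives $g_\rt\le t/k$. If $S\subseteq P(z)$, then $\Gamma_v=\Lambda_w$ along the branch, and induction gives $g_v=x(P_v)+g_w=s_v$. Hence (iii) holds with $\nu_t=t/k+\delta(1-e^{-t/k})$.
\end{proof}

\section{Tree Codes Versus Batches}\label{sec:code}

Let $\Omega=[B]$, and let $h$ map the words over $\Omega$ of length less than $k$ to $[H]$. We think of $h(y_{<i})$ as the symbol that must be chosen at position $i$ after seeing the outcomes $y_{<i}$. A \emph{type} is a pair in $[k]\times[H]$. A set of types is \emph{$W$-thin} if it has at most $W$ types at each position.

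The next lemma says that the types chosen by a policy commit it to a short list of histories. If the policy chooses the correct type at position $i$ of a history $y$, then, with few exceptions, $y_{\le i}$ is already on the list.

\begin{lemma}\label{lm:code}
For all positive integers $B,W$ and every $\alpha>0$ there is $H$ such that, for every $k$, some map $h$ has the following property. To any $W$-thin sets $Z_1\subseteq\dots\subseteq Z_r$ one can assign prefix-closed sets of words $\T_1\subseteq\dots\subseteq\T_r$ such that:
\begin{enumerate}
\item[(i)] $\T_t$ depends only on $Z_1,\dots,Z_t$, and $|\T_t|\le2Wk/\alpha$.
\item[(ii)] Every $y\in\Omega^k$ has at most $r+2\alpha k$ \emph{exceptional} positions. These are the positions $i$ such that, for some $t$, we have $(i,h(y_{<i}))\in Z_t$ and $y_{\le i}\notin\T_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, a tree is a prefix-closed, possibly empty set of words of length less than $k$. Say that $Z$ \emph{marks} a word $u$ if $(|u|+1,h(u))\in Z$, and let $m_Z(\T)$ be the number of marked words in $\T$. We first find $h$ such that
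\begin{equation}\label{eq:marks}
m_Z(\T)\le\alpha|\T|+2Wk\qquad\text{for every tree $\T$ and every $W$-thin $Z$.}
\end{equation}
Choose the values of $h$ independently and uniformly. There are at most $(H+1)^{Wk}$ thin sets and at most $2^{BN}$ trees with $N$ words. A fixed $Z$ marks the words independently, each with probability at most $W/H$. So \eqref{eq:marks} fails with probability at most
\[
\sum_{N\ge1}(H+1)^{Wk}\,2^{BN}\,2^N\Big(\frac WH\Big)^{\alpha N+2Wk}.
\]
This is less than $1$ once $(H+1)W^2\le H^2$ and $2^{B+1}(W/H)^\alpha\le1/3$.

Let $\T_0=\emptyset$. Among the trees $\T\supseteq\T_{t-1}$, let $\T_t$ maximize the score $m_{Z_t}(\T)-2\alpha|\T|$, with a fixed rule for ties. Since the sets $Z_t$ increase, the maximum score is nonnegative by induction. Together with \eqref{eq:marks}, this proves (i).

Fix $y$. Let $d_t$ be the number of its prefixes in $\T_t$, so that $y_{<i}\in\T_t$ exactly when $i\le d_t$. Put $d_{r+1}=k$. If $i$ is exceptional because of $t$, then $i\ge d_t$. At most $r$ positions equal one of $d_1,\dots,d_r$. If $i>d_t$, then $d_{t'}<i\le d_{t'+1}$ for some $t\le t'\le r$, and $Z_{t'}$ marks $y_{<i}$. Adding all the words $y_{<j}$ with $d_{t'}<j\le d_{t'+1}$ to $\T_{t'}$ gives a tree, and it cannot raise the score. So $Z_{t'}$ marks at most $2\alpha(d_{t'+1}-d_{t'})$ of these words. Summing over $t'$ proves (ii).
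\end{proof}

\section{Hardness}\label{sec:hard}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C$ such that, for every $k\ge C$, some independent instance with at most $Ck$ items and at most $C$ outcomes has the following properties.
\begin{enumerate}
\item[(a)] In $k$ steps, the greedy policy meets no ties and collects utility at least $1$ under every realization.
\item[(b)] Let $r/k\le\lambda\le1/\eps$. Every $r$-round policy $\pi$ that selects at most $\lambda k$ items satisfies
\[
\favg(\pi)\le\frac rk+1-e^{-(\lambda-r/k)}+\eps .
\]
\end{enumerate}
\end{theorem}

\subsection{The Instance}\label{sec:instance}

Fix constants $\eta,B,H$ and a map $h$ as in Section~\ref{sec:code}. Let $M=\lceil4/\eta\rceil$ and $k\ge M$. Split $[k]$ into consecutive nonempty intervals $I_1,\dots,I_M$ of size at most $\eta k/2$. For $j=M,\dots,1$, in this order, let
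\[
\gamma_j=\frac{\eta}{2BH\prod_{l>j}q_l},\qquad q_j=\big\lceil(2B)^{1/\gamma_j}\big\rceil .
\]
Choose a code $\mathcal C_j:\Omega^{I_j}\to[q_j]^k$ in which the codewords of distinct messages agree in fewer than $\gamma_jk$ coordinates. The codewords can be picked greedily, because a given word agrees in at least $\gamma_jk$ coordinates with at most $2^kq_j^{(1-\gamma_j)k}\le q_j^k/B^k$ words.

The items at \emph{position} $i\in I_j$ are all the tuples
\[
(i,c_0,c_1,\dots,c_{j-1}),\qquad c_0\in[H],\quad c_l\in[q_l]\ \text{ for }1\le l<j.
\]
The type of this item is $(i,c_0)$. Outcomes are independent and uniform in $\Omega=[B]$. There are at most $kH\prod_lq_l=O(k)$ items. (The constant is enormous, and we make no attempt to reduce it.) For a word $y$ and $i\in I_j$, let
\[
e_i(y)=\big(i,\ h(y_{<i}),\ \mathcal C_1(y|_{I_1})_i,\ \dots,\ \mathcal C_{j-1}(y|_{I_{j-1}})_i\big).
\]
This item depends only on $y_{<i}$.

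Next we define a nested system on $X=E\times\Omega$. The nodes at depth $j$ are the words $v$ indexed by $I_1\cup\dots\cup I_j$, and the tree is ordered by extension. The root has $P_\rt=\emptyset$ and $D_\rt=X$. At depth $j\ge1$, let
\[
P_v=\{(e_i(v),v_i):i\in I_j\}.
\]
Let $D_v$ consist of all pairs $(e,\omega)$ in which $e$ has a position $i$ after $I_j$ and has $c_l=\mathcal C_l(v|_{I_l})_i$ for $1\le l\le j$. Clearly $X_w\subseteq D_v$ for each child $w$ of $v$.

Two siblings $w,w'$ at depth $j$ differ on $I_j$. A pair in $D_w\cap D_{w'}$ must therefore sit at one of the fewer than $\gamma_jk$ positions where their codewords under $\mathcal C_j$ agree, and its symbols $c_1,\dots,c_j$ are then determined. Hence
\[
|X_w\cap X_{w'}|\le|I_j|+\gamma_jk\cdot BH\prod_{l>j}q_l\le\eta k .
\]
So this is a $(k,\eta)$-system. Its paths are the sets $P(y)=\{(e_i(y),y_i):i\in[k]\}$ for $y\in\Omega^k$.

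\subsection{Query Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=\eps/12$ and
\[
\alpha=\frac\zeta2,\qquad W=\Big\lceil\frac1{\eps\zeta}\Big\rceil,\qquad J=\Big\lceil\frac{2W}{\alpha\zeta}\Big\rceil,\qquad B=\Big\lceil\frac J{\eps\zeta}\Big\rceil .
\]
Take $H$ and $h$ from Lemma~\ref{lm:code}, and take $\eta$ from Lemma~\ref{lm:key} with accuracy $\eps/3$. Let $f_0$ be the function that Lemma~\ref{lm:key} gives for the system above. Call a set \emph{initial} if it equals $\{(e_i(y),y_i):i\le t\}$ for some $y$ and some $t\ge1$. Define
\[
f(S)=f_0(S)+\xi\cdot\one[S\text{ is initial}].
\]
By Lemma~\ref{lm:key}(i), we can choose $0<\xi\le\eps/3$ so small that $f$ is monotone and submodular.

Suppose that greedy has observed $\{(e_i(y),y_i):i<t\}$. By Lemma~\ref{lm:key}(iii), selecting $e_t(y)$ brings the utility to $\nu_t+\xi$, whatever the outcome. Any other new item gives a set that is not initial, and so has utility at most $\nu_t$. By induction, greedy follows a path and ends with utility $\nu_k+\xi\ge1$. This proves (a).

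For (b), let $S$ be the final partial realization of $\pi$, and let $b=\max_y|S\cap P(y)|/k$. Order the items inside each batch by a fixed rule. Let $Z_t$ consist of the types of those items that are selected in the first $t$ rounds and are among the first $W$ items selected at their position. These sets are $W$-thin, so Lemma~\ref{lm:code} provides sets $\T_t$. Note that $\T_t$ is determined before the outcomes of round $t$ are revealed.

Call an item selected in round $t$ at position $i$ \emph{lucky} if $\T_t$ has at most $J$ words of length $i$ and the outcome of the item is the last symbol of one of them. Conditioned on the earlier rounds and on the choice of the batch, this has probability at most $J/B$. So the expected number of lucky items is at most $\lambda kJ/B\le\zeta k$.

Now take any $y$ and any position $i$ with $(e_i(y),y_i)\in S$, and let $t$ be the round in which $e_i(y)$ was selected. At least one of the following holds.
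\begin{itemize}
\item More than $W$ items are selected at position $i$. There are at most $\lambda k/W\le\zeta k$ such positions.
\item $\T_r$ has more than $J$ words of length $i$. There are at most $|\T_r|/J\le\zeta k$ such positions.
\item The position is exceptional for $y$. There are at most $r+\zeta k$ such positions.
\item The item $e_i(y)$ is lucky.
\end{itemize}
Indeed, if the first case fails, then the type of $e_i(y)$ is in $Z_t$. If the third also fails, then $y_{\le i}\in\T_t$. If the second fails as well, then the item is lucky. The number of lucky items does not depend on $y$, so $\E[b]\le r/k+4\zeta=r/k+\eps/3$.

By Lemma~\ref{lm:key}(ii), $f(S)\le b+1-e^{-(\lambda-b)}+2\eps/3$. For $b\in[0,\lambda]$, the right side is concave, nondecreasing and $1$-Lipschitz in $b$. Jensen's inequality proves (b).
\end{proof}

The threshold is still present in two standard special cases. In a \emph{Bernoulli instance}, each item works independently with the same probability, and the utility is a monotone submodular function of the selected items that work. In \emph{stochastic maximum coverage}, each item is an independent random subset of a weighted universe, and the utility is the weight covered. We prove the next two theorems in Appendix~\ref{sec:omitted}.

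\begin{theorem}\label{thm:bernoulli}
For every $\eps>0$ there is $C$ such that, for every budget $K\ge C$, there is a Bernoulli instance with at most $CK$ items on which every policy with at most $K/C$ rounds has ratio at most $1-1/e+\eps$.
\end{theorem}

\begin{theorem}\label{thm:coverage}
For every $\eps>0$ there is $C$ such that, for infinitely many $k$, there is a stochastic maximum coverage instance with at most $k^C$ items and points, and at most $C$ outcomes, on which every policy with at most $k^{1/C}$ rounds has ratio at most $1-1/e+\eps$.
\end{theorem}

\section{Semi Adaptive Maximization Beyond $1-1/e$}\label{sec:upper}

In this section, we show that the linear dependence on $r/k$ in Theorem~\ref{thm:main} is right, even for correlated outcomes. The idea is to look at the first $t$ steps of $\pi^*$. If they are valuable, we copy them. If they are not, we skip them, and a greedy-like policy then competes with a benchmark that has fewer items. The resulting policy uses $\pi^*$ and is not efficient, as is to be expected above $1-1/e$ \cite{NW,Feige}.

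The greedy-like part plays the role of the semi adaptive greedy policy of \cite{EKM}. We need it against a slightly different benchmark, so we give a short self-contained version in Algorithm~\ref{alg:stage}. Its multiplicative update is familiar from portfolio selection \cite{Cover}.

\begin{algorithm}[H]
\caption{One stage with $R$ rounds and batch size $m$}\label{alg:stage}
\begin{algorithmic}[1]
\Require Current partial realization $\psi_0$
\State $w_0(e)\gets1$ for all $e\in E$
\For{$i=1$ to $R$}
\State draw $m$ items independently, with probabilities proportional to $w_{i-1}$ (none if $w_{i-1}\equiv0$)
\State select the new items among them, and let $\psi_i$ be the resulting partial realization
\State $w_i(e)\gets w_{i-1}(e)\,\Delta(e|\psi_i)$ for all $e\in E$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance}

\begin{lemma}\label{lm:stage}
The expected gain of a stage is at least $mR\,n^{-1/R}\,\E[\max_e\Delta(e|\psi_R)]$.
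\end{lemma}

\begin{proof}
Reveal the draws of round $i$ and their outcomes one at a time. The conditional expected gain of a draw is the $w_{i-1}$-weighted average of $\Delta(\cdot|\psi)$, for the current $\psi\subseteq\psi_i$. By adaptive submodularity this is at least $w_i(E)/w_{i-1}(E)$. If $\max_e\Delta(e|\psi_R)>0$, then no $w_i$ is identically zero, and the inequality of arithmetic and geometric means gives
\[
\frac1R\sum_{i=1}^R\frac{w_i(E)}{w_{i-1}(E)}\ge\Big(\frac{w_R(E)}n\Big)^{1/R}\ge n^{-1/R}\max_e\Delta(e|\psi_R).
\]
Otherwise the right side is zero, and the conditional gains are nonnegative. Taking expectations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
For every adaptive monotone and adaptive submodular instance, every integer $0\le t\le k/2$ and every $\eps\in(0,1)$, there is a policy with $t+O(\eps^{-3}\log n)$ rounds and ratio at least $1-\frac1{e+t/k}-\eps$.
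\end{theorem}

\begin{proof}
It is enough to obtain error $O(\eps)$ for small $\eps$. By shifting and scaling, assume that $f(\emptyset)=0$ and $\favg(\pi^*)=1$. Let $\beta=t/k$ and $a=\favg(\pi^*_{[t]})$.

Let $\pi$ be any policy, and let $\Psi$ be its final partial realization. By adaptive monotonicity, $\favg(\pi@\pi^*)=\favg(\pi^*@\pi)\ge1$. When $\pi^*$ is run after $\pi$, adaptive submodularity shows that its first $t$ steps gain at most $a$ in expectation, and that each later step gains at most $\E[\max_e\Delta(e|\Psi)]$. Hence
\begin{equation}\label{eq:target}
V-\favg(\pi)\le(k-t)\,\E\big[\max_e\Delta(e|\Psi)\big]
\end{equation}
holds with $V=1-a$. If $\pi$ starts by running $\pi^*_{[t]}$, those $t$ steps gain nothing, and \eqref{eq:target} holds with $V=1$.

Let $J=\lceil1/\eps\rceil$ and $R=\lceil(\ln n)/\eps\rceil$. If $RJ>\eps k$, then $\pi^*$ itself uses $O(\eps^{-3}\log n)$ rounds. Otherwise, given a budget $K\in\{k-t,k\}$, run $J$ stages with $m=\lfloor K/(RJ)\rfloor$. Then $mRn^{-1/R}\ge(1-3\eps)K/J$. Let $D_j$ be $V$ minus the expected utility after $j$ stages. Lemma~\ref{lm:stage} and \eqref{eq:target} give
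\[
D_{j-1}-D_j\ge\frac{(1-3\eps)K}{J(k-t)}\,D_j .
\]
Since $K\le2(k-t)$, it follows that $D_J\le D_0\,e^{-K/(k-t)}+O(\eps)$ whenever $D_0\in[0,1]$.

We consider two policies. The first runs $\pi^*_{[t]}$ and then the stages with $K=k-t$. Taking $V=1$, its value is at least $1-(1-a)/e-O(\eps)$. The second runs only the stages, with $K=k$. Taking $V=1-a$, its value is at least
\[
(1-a)\big(1-e^{-1/(1-\beta)}\big)-O(\eps)\ge(1-a)\Big(1-\frac{1-\beta}e\Big)-O(\eps).
\]
Use the first policy if $1-a\le e/(e+\beta)$, and the second otherwise. In both cases the value is at least $1-1/(e+\beta)-O(\eps)$.
\end{proof}

\subsection{Query Complexity}

Theorems~\ref{thm:main} and~\ref{thm:upper} determine the number of rounds up to an absolute constant.

\begin{corollary}\label{cor:rounds}
Fix $0<\eps\le1/e$, and let $n=n(k)$ satisfy $n/k\to\infty$ and $\log n=o(k)$. For all large $k$, the least number of rounds that guarantees ratio $1-1/e+\eps$ on all instances with $n$ items and budget $k$ is between $\eps k$ and $18\eps k$. The same holds for the class of independent instances.
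\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{thm:main} with accuracy $\eps/3$, and pad it with items of no value. Since $e^{\beta-1}\ge(1+\beta)/e$, a policy with at most $\eps k$ rounds has ratio at most $1-1/e+(1-1/e)\eps+\eps/3<1-1/e+\eps$.

For the upper bound, $k$ rounds suffice if $\eps\ge1/18$. Otherwise apply Theorem~\ref{thm:upper} with $t=\lfloor9\eps k\rfloor$ and accuracy $\eps/50$, and use $\frac1e-\frac1{e+\beta}\ge\beta/8.75$ for $\beta\le1/2$.
\end{proof}

\section{Conclusion}

In this paper, we showed that $1-1/e$ is the exact limit of policies with few rounds in adaptive submodular maximization, whatever their computational power. Polylogarithmically many rounds approach this ratio \cite{EKM}, and exceeding it by $\eps$ takes $\Theta(\eps k)$ rounds, already for $O_\eps(k)$ independent items. Two questions remain. The first is the exact worst-case ratio for $\beta k$ rounds, which for $\beta\le1/2$ we have placed between $1-1/(e+\beta)$ and $1+\beta-e^{\beta-1}$. The second is whether stochastic maximum coverage also needs linearly many rounds on instances of polynomial size.

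\appendix
\section{Omitted proofs}\label{sec:omitted}

In both proofs we assume $\eps\le1/2$ and obtain ratio $1-1/e+O(\eps)$ with an absolute implied constant, which is enough.

\subsection{Proof of Theorem~\ref{thm:bernoulli}}

\begin{proof}
Let $p=\alpha=\eps$, $B=W=\lceil\eps^{-2}\rceil$ and $k=\lfloor(1-\eps)pK\rfloor$. Take $H,h$ from Lemma~\ref{lm:code} and $\eta$ from Lemma~\ref{lm:key}. Build the system of Section~\ref{sec:instance}, and let $f$ be the function given by Lemma~\ref{lm:key}. The items of the new instance are the $O(k)$ pairs $(e,\omega)\in X$. Each works with probability $p$ and inherits the position and type of $e$. The utility is $f(S)$, where $S$ is the set of selected pairs that work.

A sequential policy builds a word $y$ as follows. At position $i$, it tries the pairs $(e_i(y),\omega)$ for $\omega=1,\dots,B$ until one works, and sets $y_i$ to the last value tried. All $B$ pairs fail with probability $(1-p)^B\le\eps$. The numbers of tries at different positions are independent, at most $B$, and have mean at most $1/p$. So the budget $K$ suffices with probability $1-o(1)$. All the working pairs lie in $P(y)$, and Lemma~\ref{lm:key}(iii) gives expected utility at least $1-\eps-o(1)$.

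Now consider an $r$-round policy. Define $Z_t$, $\T_t$ and $b$ as in the proof of Theorem~\ref{thm:main}. For a word $u$ of length $i\ge1$, let $a(u)=(e_i(u),u_i)$. Let $N_t$ count the nonempty words $u\in\T_t$ for which $a(u)$ is selected in round $t$. Each pair is selected at most once, so $\sum_tN_t\le|\T_r|$. For $u\in\T_t$, let
\[
Y_t(u)=\sum_{u'}\big(\one[a(u')\text{ works}]-2p\big),
\]
where $u'$ ranges over the nonempty prefixes of $u$, including $u$, for which $a(u')$ is selected in round $t$. Let $Y_t^*$ be the maximum of $0$ and all the $Y_t(u)$.

Condition on the earlier rounds and on the choice of batch $t$. The pairs in one sum are distinct and $(1+(e-1)p)e^{-2p}\le1$, so $\E[e^{Y_t(u)}]\le1$. There are at most $N_t$ different nonempty sums. Hence the conditional expectation of $Y_t^*$ is at most $\ln(1+N_t)$.

Fix $y$. Outside the $r+2\alpha k$ exceptional positions and the at most $K/W$ positions with more than $W$ selections, every pair $a(y_{\le i})\in S$ is selected in a round $t$ with $y_{\le i}\in\T_t$. The number of such pairs is at most $2pk+\sum_tY_t^*$. By concavity of the logarithm,
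\[
\E[b]\le O(\eps)+\frac rk+\frac rk\ln\Big(1+\frac{2Wk}{\alpha r}\Big).
\]
This is $O(\eps)$ when $r/k$ is below a constant that depends only on $\eps$. Finally, $\E|S|\le pK=(1+O(\eps))k$, and $f(S)\le b+1-e^{-|S|/k}+\eps$ by Lemma~\ref{lm:key}(ii). Jensen's inequality bounds the expected utility by $1-1/e+O(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}

Let $\zeta=\eps^2$, $W=\lceil1/\zeta\rceil$, $m=\lceil(W/\zeta)^2\rceil$ and $B=\lceil(Wm)^2/\zeta\rceil$. For large $d$, let $k=m^d$, and let $r$ be the largest integer with $W\ln(r+1)\le\zeta^2d$. Then $r=k^{\Omega_\eps(1)}$. We need a coverage gadget of constant size and a way to place its copies.

Let every word over $[B]$ of length $j\in[m]$ \emph{fire} independently with probability $1/(m-j+1)$. Let $A_u$ be the event that $u$ fires and none of its proper prefixes does. Every $A_u$ has probability $1/m$, and the events of the $m$ nonempty prefixes of a word of length $m$ partition the probability space.

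\begin{lemma}\label{lm:gadget}
Let $U$ be a set of $t$ such words, with $\Pi$ pairs in which one word is a proper prefix of the other. Then $\Pr[\bigcup_{u\in U}A_u]\le1-(1-1/m)^t+\Pi/m^2$.
\end{lemma}

\begin{proof}
Let $Q(U)$ be the probability that no $A_u$ with $u\in U$ occurs. We prove $Q(U)\ge(1-1/m)^t-\Pi/m^2$ by induction on $t$, the case $t=0$ being trivial. Let $u_1,\dots,u_q$ be the prefix-minimal words of $U$.

If $q=1$, then $A_{u_1}$ is disjoint from the other events, so $Q(U)=Q(U\setminus\{u_1\})-1/m$. The claim follows from $(1-1/m)^{t-1}-1/m\ge(1-1/m)^t-(t-1)/m^2$.

If $q>1$, let $U_i$ consist of $u_i$ and its extensions in $U$. No event of $U_i$ occurs exactly when a proper prefix of $u_i$ fires or an event $E_i$ holds, where $E_i$ depends only on the firing of $u_i$ and its extensions. The events $E_i$ and the firings of all these proper prefixes are mutually independent. Harris's inequality for increasing events gives $Q(U)\ge\prod_iQ(U_i)$. All factors lie in $[0,1]$, so the error in the product is at most the sum of the errors in the factors.
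\end{proof}

The \emph{positions} are the elements of $[m]^d$ in lexicographic order. A \emph{line} is an increasing $m$-tuple $L=(p_1,\dots,p_m)$ of positions. A \emph{schedule} $\tau$ gives each position a subset of $[r]$ of size at most $W$. Let $\mathrm{inc}_\tau(L)$ be the largest $c$ for which there are $j_1<\dots<j_c$ and $t_1<\dots<t_c$ with $t_i\in\tau(p_{j_i})$.

\begin{lemma}\label{lm:lines}
There is a list of $N=\lceil kd/\zeta^2\rceil$ lines such that each position lies on at most $(1+\zeta)Nm/k$ of them and, for every schedule $\tau$, the average of $\mathrm{inc}_\tau(L)$ over the list is $O(\zeta m)$.
\end{lemma}

\begin{proof}
Draw the lines independently. For each line, pick $l\in[d]$ and $v\in[m]^{l-1}$ uniformly. Then, independently for each $j$, pick a uniform position $p_j$ with prefix $vj$. A given position lies on the line with probability $m/k$. By the Chernoff bound, the first property fails with probability at most $ke^{-md/3}=o(1)$.

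Fix $\tau$, and let $\mu_v$ be the law of $\tau(p)$ for a uniform position $p$ with prefix $v$. The set $\tau(p)$ takes at most $(r+1)^W\le e^{\zeta^2d}$ values. By the chain rule for mutual information, $\E_{l,v,j}\,\mathrm{KL}(\mu_{vj}\|\mu_v)\le\zeta^2$. By Pinsker's inequality, the average total variation distance between $\mu_{vj}$ and $\mu_v$ is at most $\zeta$. So we can couple $\tau(p_1),\dots,\tau(p_m)$ with independent samples from $\mu_v$, changing at most $\zeta m$ entries in expectation. Each change affects $\mathrm{inc}$ by at most one.

For the independent samples and each $w\le W$, list the $w$-th smallest elements of the sets, where they exist. This list has a strictly increasing subsequence of length $c$ with probability at most $\binom mc/c!\le(e^2m/c^2)^c$. So its longest one has expected length $O(\sqrt m)$. Therefore $\E[\mathrm{inc}_\tau(L)]\le\zeta m+O(W\sqrt m)=O(\zeta m)$. By Hoeffding's inequality, the average over $N$ lines exceeds this mean by $\zeta m$ with probability at most $e^{-2kd}$. A union bound over the at most $e^{kd}$ schedules finishes the proof.
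\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
The universe has one copy of the gadget's probability space for each line of Lemma~\ref{lm:lines}, with total weight $1/N$. An item consists of a position $p$ and a \emph{guess} $g(p')\in[B]$ for every earlier position $p'$ that shares a line with $p$. There are $O_\eps(\log k)$ such positions, so there are $k^{O_\eps(1)}$ items. Outcomes are independent and uniform in $[B]$. On each line with $p=p_j$, the item with outcome $\omega$ covers $A_u$ for the word $u=g(p_1)\cdots g(p_{j-1})\,\omega$. A sequential policy visits the positions in order and uses the observed outcomes as guesses. It covers everything.

Consider an $r$-round policy. Call a position \emph{crowded} if more than $W$ items are selected there. Let $\tau(p)$ be the set of rounds in which items at $p$ are selected, or the empty set if $p$ is crowded. For a line $L$, let $t_L$ be the number of selected items on it, and let $c_L$ be the length of the longest chain of their words in the prefix order. By Lemma~\ref{lm:lines}, the average of $t_L$ is at most $(1+\zeta)m$, and an average line has $O(\zeta m)$ crowded positions.

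Look at the first $W$ items selected at each position of $L$. Call $L$ \emph{lucky} if the outcome of one of these items equals the guess for its position made by another one, selected in the same or an earlier round. This has probability at most $(Wm)^2/B\le\zeta$. If the word of one item is a proper prefix of the word of another, then the second item guessed the outcome of the first. So on a line that is not lucky, the items of a chain that sit at uncrowded positions were selected in strictly increasing rounds. There are at most $\mathrm{inc}_\tau(L)$ of them. Since Lemma~\ref{lm:lines} holds for all schedules at once, the average of $c_L$ has expectation $O(\zeta m)$.

The words on $L$ form at most $t_Lc_L$ prefix pairs. By Lemma~\ref{lm:gadget}, the covered fraction of its copy is at most
\[
1-(1-1/m)^{t_L}+\one[t_L>m/\eps]+\frac{c_L}{\eps m}.
\]
Average over the lines and take expectations. By concavity, $1-(1-1/m)^{t_L}$ contributes at most $1-1/e+O(\eps)$. The indicator contributes $O(\eps)$ by Markov's inequality, and the last term contributes $O(\zeta/\eps)=O(\eps)$.
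\end{proof}

\end{document}
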